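\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,float}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\NEgap}{\mathrm{NE\text{-}gap}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\lse}{\mathrm{lse}}
\newcommand{\sm}{\mathrm{softmax}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vl}{\underline{v}}
\newcommand{\vu}{\overline{v}}

\begin{document}
\title{The Optimal Horizon Dependence Is $\sqrt H$\\ in Two-Player Zero-Sum Markov Games with Few States}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many iterations of policy optimization a long horizon costs in a time-homogeneous zero-sum Markov game with full information. For a game with $S$ states and effective horizon $H$, we give a method based on optimistic-follow-the-regularized-leader (OFTRL) whose Nash gap, per step, is $\tilde O(S\sqrt H/T)$ after $T$ iterations. The numbers of actions enter only logarithmically. A game can therefore be solved in far fewer iterations than it has steps. We also prove that the exponent $1/2$ is optimal: every algorithm, randomized or not, needs $H^{1/2-o(1)}$ iterations to reach constant accuracy, even if only one state is non-absorbing. Both horizon bounds extend to finite-horizon games. The cost comes from the interaction of the two players in the transitions. When their effects are additive, a logarithmic dependence on $H$ suffices.
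\end{abstract}

\section{Introduction}

Markov games \cite{Sha53,Lit94} are the basic model of multi-agent reinforcement learning. At every state the players face a matrix game, and their joint action also decides which matrix game comes next. What separates this model from a single matrix game is the horizon $H$, the number of steps over which an action has consequences.

For zero-sum matrix games, optimistic no-regret algorithms such as OFTRL converge to a Nash equilibrium at rate $\tilde O(1/T)$, with logarithmic dependence on the numbers of actions $A$ and $B$ \cite{DDK11,RS13,SALS15}. Building on \cite{ZLW22}, Yang and Ma \cite{YM23} showed that OFTRL keeps this rate in zero-sum Markov games. Their bound is $O(H^5\log(AB)/T)$ for the total reward, so accuracy $\eps$ per step takes $\tilde O(H^4/\eps)$ iterations. They asked for a better dependence on $H$ and for any lower bound on it.

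Two answers look plausible. A Bellman update carries information across one step, which suggests that $H$ iterations are needed. On the other hand, an explicitly given game can now be solved approximately in polynomial time even without discounting \cite{Asa26}, which suggests that $\log H$ might be enough. This leads to the following question.

\begin{itemize}
\item[] \emph{When the horizon is long compared with the number of states, how many iterations of policy optimization does it cost?}
\end{itemize}

\noindent We show that the answer is $\sqrt H$. Theorem~\ref{thm:upper} finds an $\eps$-approximate Nash equilibrium in $\tilde O(S\sqrt H/\eps)$ iterations. Theorem~\ref{thm:lower} shows that no algorithm improves the exponent of $H$, already for three states and constant $\eps$.

The upper bound has two ingredients. The first is a version of OFTRL whose weights grow as fast as the movement of the policies allows. It solves a stage game, up to an error proportional to the second moment of the change in value, in $\tilde O(\sqrt H/\eps)$ iterations. The second is a cutting scheme that replaces value iteration. It needs $\tilde O(S)$ rounds of stage games, and it works even when the approximate answers contradict each other.

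The lower bound hides a path of length about $\sqrt H$ that can be uncovered only one step per iteration. The difficulty is that an approximate equilibrium may violate each constraint by a constant factor, and this destroys any long chain of constraints. We enforce the path through a shallow tree of constraints instead.

\subsection{Related work}

\paragraph{Policy optimization in zero-sum Markov games.}
Convergence rates under full information are proved in \cite{WLZL21,CWC21,CCDX23,ZLW22,YM23}, and in \cite{YB25} for general-sum games. All of these bounds are superlinear in $H$ at constant accuracy per step. Several of them do not depend on $S$ and allow time-inhomogeneous dynamics, so Theorem~\ref{thm:upper} does not subsume them. Our stage solver uses three known ideas: second-order penalties in optimistic updates \cite{SL14}, step sizes tied to the movement of the iterates \cite{MS13}, and the law of total variance \cite{AMK13}.

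\paragraph{Fixed points of contractions.}
Chen, Li and Yannakakis \cite{CLY24} find the fixed point of an $\ell_\infty$-contraction with polynomially many queries at balanced points; see also \cite{HLSW25}. Our cutting scheme adapts their idea to pairs of candidate vectors. Using sign labels to control subsolutions and supersolutions together follows \cite{Ope26}. These works evaluate the Bellman operator directly, which here would mean solving a matrix game to accuracy about $\eps/H$.

\paragraph{Query complexity of games.}
For matrix games, first-order lower bounds appear in \cite{HSEK23,KS25}, and $\tilde O(\eps^{-2/3})$ matrix--vector products suffice \cite{KOS26}. Our hard instances are ratio games in the sense of von Neumann \cite{vN45,DFG20}, with $H$ in the role of the width. Theorem~\ref{thm:lower} thus shows that the width-independent iteration bounds for packing and covering programs \cite{LN93,You01} do not extend to ratio games. Hidden chains go back to \cite{NY83}, and we use a Gaussian mask as in \cite{SER18}. The tree of constraints is inspired by the recursive checking of paths in \cite{Sav70,FK97}.

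\section{Preliminaries}

\paragraph{Two-player zero-sum Markov games.}
A game has $S$ states, $A$ actions for the max-player and $B$ actions for the min-player. It has rewards $r(s,a,b)\in[0,1]$, transitions $\mathbb P(s'\mid s,a,b)$ and a discount factor $\gamma=1-1/H$. Policies may depend on the whole history. A policy is \emph{stationary} if it depends only on the current state. We normalize values to $[0,1]$:
\[
V^{\mu,\nu}(s)=\frac1H\,\E_{\mu,\nu}\Big[\sum_{t\ge0}\gamma^t r(s_t,a_t,b_t)\ \Big|\ s_0=s\Big].
\]
We often use an equivalent \emph{stopping description}. After each joint action, with probability $1/H$ the game stops and pays $r(s,a,b)$. Otherwise it moves according to $\mathbb P$. Then $V^{\mu,\nu}$ is the expected payment, and the expected number of steps is $H$.

\paragraph{Best responses and Nash equilibria.}
Let $V^{\dagger,\nu}=\sup_\mu V^{\mu,\nu}$ and $V^{\mu,\dagger}=\inf_\nu V^{\mu,\nu}$. The value $V^\star$ of the game \cite{Sha53} satisfies $V^{\mu,\dagger}\le V^\star\le V^{\dagger,\nu}$.

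\begin{definition}
A pair $(\mu,\nu)$ is an $\eps$-approximate Nash equilibrium if
\[
\NEgap(\mu,\nu):=\max_s\{V^{\dagger,\nu}(s)-V^{\mu,\dagger}(s)\}\le\eps .
\]
\end{definition}

\paragraph{Full-information feedback.}
In one iteration, an algorithm \emph{evaluates} a stationary pair $(\mu,\nu)$. It observes the averages of $r(s,a,b)$ and $\mathbb P(\cdot\mid s,a,b)$ over $b\sim\nu(\cdot\mid s)$ for all $(s,a)$, and their averages over $a\sim\mu(\cdot\mid s)$ for all $(s,b)$. This is the feedback model of \cite{YB25}. It determines $Q\nu$ and $Q^\top\mu$ for every $Q$ of the form $r+\mathbb PV$, which is all that the policy and value updates of \cite{YM23} require. In a game with $H$ steps, an iteration evaluates a pair of Markov policies, that is, $H$ stationary pairs. Our lower bound allows such batches.

\paragraph{Additional notation.}
Vector inequalities are entrywise, and $z_+$ is the positive part of $z$. Let $\lse(F)=\log\sum_ae^{F_a}$ and $\sm(F)_a=e^{F_a-\lse(F)}$. For distributions $x,y$, let $h^2(x,y)=\|\sqrt x-\sqrt y\|_2^2$, and recall that $h^2(x,y)\le\KL(x\|y)$.

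Given a vector $v$ indexed by states and a triple $(s,a,b)$, let $Z_v$ be the change of $v$ in one step of the stopping description. It equals $r(s,a,b)-v(s)$ if the game stops, and $v(s')-v(s)$ if the game moves to $s'$. The \emph{stage matrices} at $s$ are
\[
R_s^v(a,b)=\E Z_v,\qquad W_s^v(a,b)=\frac1H+\gamma\sum_{s'}\mathbb P(s'\mid s,a,b)\,(v(s')-v(s))^2 .
\]
For $v\in[0,1]^S$ we have $|Z_v|\le1$ and $\E Z_v^2\le W_s^v\le\E Z_v^2+1/H$. Hence $(R,W)=(R^v_s,W_s^v)$ satisfies
\begin{equation}\label{eq:RW}
R(a,b)^2\le W(a,b),\qquad 1/H\le W(a,b)\le1 .
\end{equation}
One evaluation gives $R\nu$, $W\nu$, $R^\top\mu$ and $W^\top\mu$ at all states.

\paragraph{OFTRL with adaptive weights.}
Algorithm~\ref{alg:stage} runs at a single state. It decides whether $v(s)$ should go up (label $+$) or down (label $-$), and returns a mixed action that certifies the label. Choosing $w_t$ requires no new feedback. A valid choice exists because $wD(w)$ is continuous and tends to $0$ as $w\to0$.

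\begin{algorithm}
\caption{OFTRL with adaptive weights for one stage game}\label{alg:stage}
\textbf{Input:} matrices $R,W$ satisfying \eqref{eq:RW}, and a penalty $\beta\in(0,1]$.

\textbf{Initialization:} $F^0=0$, $G^0=0$, $w_0=1/2$. Evaluate the uniform pair $(\mu^0,\nu^0)$.

\textbf{For} $t=1,2,\dots$
\begin{itemize}
\item \textbf{Policy update.} For $w>0$ let
\begin{gather*}
\mu(w)=\sm\big(F^{t-1}+w(R-\beta W)\nu^{t-1}\big),\\
\nu(w)=\sm\big(G^{t-1}-w(R+\beta W)^\top\mu^{t-1}\big),\\
D(w)=h^2(\mu(w),\mu^{t-1})+h^2(\nu(w),\nu^{t-1}).
\end{gather*}
If $wD(w)\le\beta/128$ at $w=2w_{t-1}$, set $w_t=2w_{t-1}$. Otherwise choose $w_t<2w_{t-1}$ with $\beta/256\le w_tD(w_t)\le\beta/128$. Evaluate $(\mu^t,\nu^t)=(\mu(w_t),\nu(w_t))$.
\item \textbf{Score update.}
\begin{align*}
F^t&=F^{t-1}+w_t\big[R\nu^t-\beta W(\nu^t+\nu^{t-1})\big],\\
G^t&=G^{t-1}-w_t\big[R^\top\mu^t+\beta W^\top(\mu^t+\mu^{t-1})\big].
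\end{align*}
\item \textbf{Stopping.} Let $\bar\mu,\bar\nu$ be the averages of $\mu^i,\nu^i$ over $1\le i\le t$ with weights $w_i$. If $\max_bG^t_b\le-1$, return $(+,\bar\mu)$. Else, if $\max_aF^t_a\le-1$, return $(-,\bar\nu)$.
\end{itemize}
\end{algorithm}

\paragraph{Value updates by cutting.}
Algorithm~\ref{alg:main} chooses the vectors $v$. It maintains a set of pairs $(f,g)$. Informally, $f$ is a vector of values that the max-player might still secure, $g$ is one that the min-player might still enforce, and the two claims conflict. Each label refutes some of these pairs. Define
\begin{gather*}
C_s=\{z\in\mathbb R^S:\ z(s)>0\text{ and }z(s)>z(s')\text{ for all }s'\ne s\},\\
\mathcal E_s^-(v)=\{(f,g):f-v\in C_s\},\qquad \mathcal E_s^+(v)=\{(f,g):v-g\in C_s\}.
\end{gather*}

\begin{algorithm}
\caption{Policy optimization with cutting value updates}\label{alg:main}
\textbf{Input:} $\eps\in(0,1]$. Set $\beta=\eps/200$, $\delta=3\beta$, $\rho=\delta/H$ and $K=\lceil7S\log(1/\rho)\rceil$.

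\textbf{Initialization:} replace $r$ by $(1+r)/3$. Let $\mathcal U_0$ be the set of $(f,g)\in[0,1]^S\times[0,1]^S$ with $f(s)>g(s)$ for some $s$.

\textbf{For} $k=1,\dots,K$
\begin{itemize}
\item \textbf{Value update.} Choose $v^k\in[0,1]^S$ such that, for all $s$,
\[\vol(\mathcal U_{k-1}\cap\mathcal E_s^-(v^k))=\vol(\mathcal U_{k-1}\cap\mathcal E_s^+(v^k)).\]
\item \textbf{Policy updates.} Run Algorithm~\ref{alg:stage} on $(R_s^{v^k},W_s^{v^k})$ at all states in parallel. Let $(\sigma_{k,s},\pi_{k,s})$ be its output at $s$.
\item \textbf{Cut.} Set $\mathcal U_k=\mathcal U_{k-1}\setminus\bigcup_s\mathcal E_s^{\sigma_{k,s}}(v^k)$.
\end{itemize}
\textbf{Output:} start from $\vl=0$, $\vu=1$ and arbitrary stationary $\hat\mu,\hat\nu$. Apply the following rules until neither applies to any $(k,s)$, then return $(\hat\mu,\hat\nu)$.
\begin{itemize}
\item If $\sigma_{k,s}=+$ and $v^k(s)-\vl(s)\ge\|(v^k-\vl)_+\|_\infty-\rho$, raise $\vl(s)$ by $\rho$ and set $\hat\mu(\cdot\mid s)=\pi_{k,s}$.
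\item If $\sigma_{k,s}=-$ and $\vu(s)-v^k(s)\ge\|(\vu-v^k)_+\|_\infty-\rho$, lower $\vu(s)$ by $\rho$ and set $\hat\nu(\cdot\mid s)=\pi_{k,s}$.
\end{itemize}
\end{algorithm}

\section{Main results and overview of the proofs}

\begin{theorem}\label{thm:upper}
Algorithm~\ref{alg:main} returns a stationary pair with $\NEgap(\hat\mu,\hat\nu)\le\eps$ after
\[
O\Big(\frac{S\sqrt H\,\log(2AB)\,\log(2H/\eps)}{\eps}\Big)
\]
iterations, each of which evaluates one stationary pair.
\end{theorem}

\begin{theorem}\label{thm:lower}
For every $\zeta\in(0,1/2)$ there is a constant $C$ such that the following holds whenever $H\ge2$, $\eps\le1/12$ and $H/\eps\ge C$. Consider games with three states, two of them absorbing, and with $A,B\le(H/\eps)^C$. Suppose that a randomized algorithm evaluates at most $H$ stationary pairs per iteration, and on every such game outputs an $\eps$-approximate Nash equilibrium with probability at least $1/10$. Then its worst-case number of iterations is at least
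\[
C^{-1}(H/\eps)^{1/2-\zeta}.
\]
If in addition $\eps\le1/\log H$, the same holds with $\zeta=0$ and an absolute constant $C$. The output policies may be history dependent.
\end{theorem}

For every fixed $S\ge3$ and $\eps\le1/12$, the optimal exponent of $H$ is therefore exactly $1/2$. Both theorems count iterations and leave the computation between iterations unrestricted. In particular, we do not claim that $v^k$ can be computed in time polynomial in $S$. The players in our method also share the labels and the weights $w_t$.

The two corollaries below are proved in Appendix~\ref{app}. The first treats the finite-horizon setting of \cite{YM23} with time-homogeneous dynamics.

\begin{corollary}\label{cor:finite}
In an undiscounted time-homogeneous game with $H$ steps, $\tilde O(S\sqrt H\eps^{-9/2})$ iterations suffice to find a pair of mixtures of Markov policies whose gap in total reward is at most $\eps H$. For every $\zeta>0$, a gap of $H/32$ requires $\Omega(H^{1/2-\zeta})$ iterations, even with three states and $\mathrm{poly}(H)$ actions.
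\end{corollary}

The second identifies the source of the factor $\sqrt H$. It covers all games in which each state has its transitions controlled by one player.

\begin{corollary}\label{cor:additive}
If the transitions have the form $\mathbb P(s'\mid s,a,b)=p_1(s,a,s')+p_2(s,b,s')$, then $O(S\log(2AB)\log(2H/\eps)/\eps)$ iterations suffice to find an $\eps$-approximate Nash equilibrium.
\end{corollary}

\paragraph{Step 1: solving stage games up to a second moment.}
We tolerate an error $\delta W$ in a stage game, in place of the uniform error $\delta/H$. A single potential then bounds both $\sum_tw_t$ and $\sum_t1/w_t$, and the Cauchy--Schwarz inequality gives $\sqrt H$ (Lemma~\ref{lem:stage}).

\paragraph{Step 2: adding up the errors.}
An error proportional to the second moment disappears under an exponential change of variable. The certified actions therefore lose only $O(\delta)$ over the whole game (Lemma~\ref{lem:sound}).

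\paragraph{Step 3: closing the gap.}
Whatever the labels are, each round removes a quarter of the conflicting pairs. After $\tilde O(S)$ rounds the two guarantees $\vl$ and $\vu$ must meet (Lemma~\ref{lem:cut}).

\paragraph{Step 4: hiding a path.}
For the lower bound, we build a game in which every good policy plays the last edge of a secret path (Lemma~\ref{lem:force}). A small random mask prevents any algorithm from learning more than one edge per iteration (Lemma~\ref{lem:hide}).

\section{Proof of Theorem~\ref{thm:upper}}

Let $L=\log(AB)+2$. In this section, values refer to the rescaled rewards, which lie in $[1/3,2/3]$.

\begin{lemma}\label{lem:stage}
Algorithm~\ref{alg:stage} stops after at most $730L\sqrt H/\beta+2$ evaluations. If it returns $(+,\bar\mu)$, then $(R+3\beta W)^\top\bar\mu\ge0$. If it returns $(-,\bar\nu)$, then $(R-3\beta W)\bar\nu\le0$.
\end{lemma}

\begin{lemma}\label{lem:sound}
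The output rules of Algorithm~\ref{alg:main} terminate. At termination, $V^{\hat\mu,\dagger}\ge\vl-9\delta$ and $V^{\dagger,\hat\nu}\le\vu+9\delta$.
\end{lemma}

\begin{lemma}\label{lem:cut}
The vectors $v^k$ exist, and at termination $\vu\le\vl+2\rho$.
\end{lemma}

By Lemmas~\ref{lem:sound} and~\ref{lem:cut}, the gap in the rescaled game is at most $18\delta+2\rho\le20\delta$. The gap in the original game is thus at most $60\delta\le\eps$. By Lemma~\ref{lem:stage}, the number of iterations is at most $K(730L\sqrt H/\beta+2)$. This proves the theorem.

\subsection{Proof of Lemma~\ref{lem:stage}}

\paragraph{The certificates.}
Suppose that $F^t\le-1$. Since $w_{i+1}\le2w_i$ and $\beta w_1W\nu^0\le1$,
\[
\sum_{i=1}^tw_iR\nu^i\le-1+\beta\sum_{i=1}^tw_iW(\nu^i+\nu^{i-1})\le3\beta\sum_{i=1}^tw_iW\nu^i .
\]
This is the claim for the label $-$. The other label is symmetric, with $(-R^\top,W^\top)$ in place of $(R,W)$.

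\paragraph{One iteration.}
Fix $t\ge1$ and define the vectors
\[
d=w_tR(\nu^t-\nu^{t-1}),\qquad p=w_t\beta W\nu^{t-1},\qquad q=w_t\beta W\nu^t,\qquad\bar q=\min\{q,1\}.
\]
Let $\tilde\mu^t=\sm(F^t)$, so that $\tilde\mu^0=\mu^0$, and let $\E$ denote the average over $a\sim\mu^t$. Put $x=w_t(R-\beta W)\nu^{t-1}$. Then $F^t=F^{t-1}+x+d-q$ and $x=w_tR\nu^t-d-p$. Also,
\[
\lse(F^{t-1}+x)-\lse(F^{t-1})=\E x-\KL(\mu^t\|\tilde\mu^{t-1}).
\]
Therefore
\begin{equation}\label{eq:identity}
\lse(F^t)-\lse(F^{t-1})=w_t\langle\mu^t,R\nu^t\rangle-\KL(\mu^t\|\tilde\mu^{t-1})-\E[p+d]+\log\E e^{d-q}.
\end{equation}

We claim that, entrywise,
\begin{equation}\label{eq:pointwise}
e^{d-q}-1-d-p\le-\frac{p+\bar q}{16},\qquad\big(e^{(d-q)/2}-1\big)^2\le p+\bar q .
\end{equation}
Let $\kappa=1/128$ and $y=\sqrt{\nu^t}-\sqrt{\nu^{t-1}}$. The choice of $w_t$ gives $w_t\|y\|_2^2\le\kappa\beta$. Entrywise,
\[
\nu^t-\nu^{t-1}=y\big(\sqrt{\nu^t}+\sqrt{\nu^{t-1}}\big)=2y\sqrt{\nu^t}-y^2=2y\sqrt{\nu^{t-1}}+y^2 .
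\]
Apply the Cauchy--Schwarz inequality and \eqref{eq:RW} to each of the three expressions. This gives
\begin{equation}\label{eq:d}
|d|\le\sqrt{\kappa p}+\sqrt{\kappa q},\qquad|d|\le2\sqrt{\kappa\min\{p,q\}}+\kappa .
\end{equation}

\emph{Entries with $q\le1$.} By \eqref{eq:d}, $d^2\le(p+q)/16$ and $|d|\le1/2$. Since $e^{-q}\le1-q/2$ and $1/2\le e^d\le1+d+d^2$, we get $e^{d-q}\le1+d+d^2-q/4$. Moreover,
\[
\big(e^{(d-q)/2}-1\big)^2\le\tfrac14e^{1/2}(d-q)^2\le\tfrac12e^{1/2}(d^2+q)\le p+q .
\]

\emph{Entries with $q>1$.} By \eqref{eq:d}, $d^2\le8\kappa p+2\kappa^2\le(p+1)/16$ and $d\le q/2$. Since $1+d+d^2\ge3/4$, we get $e^{d-q}\le e^{-1/2}\le1+d+d^2-1/8$. Moreover, $(e^{(d-q)/2}-1)^2\le1$.

In both cases $e^{d-q}\le1+d+d^2-\bar q/8$ and $d^2\le(p+\bar q)/16$. This proves \eqref{eq:pointwise}.

\paragraph{The potential.}
Let $\Gamma_t^\mu=\KL(\mu^t\|\tilde\mu^{t-1})+\E[p+\bar q]/16$. Define $\Gamma_t^\nu$ symmetrically, let $\Gamma_t=\Gamma_t^\mu+\Gamma_t^\nu$, and set all three to zero at $t=0$. Add \eqref{eq:identity} to its counterpart for $G$. The bilinear terms cancel. By $\log z\le z-1$ and \eqref{eq:pointwise}, the potential $\lse(F^t)+\lse(G^t)$ falls by at least $\Gamma_t$ in iteration $t$.

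Suppose that the algorithm has not stopped after iteration $T$. The potential starts at $\log(AB)$ and is still above $-2$, so $\sum_{t\le T}\Gamma_t\le L$. Since $p\ge w_t\beta/H$, we have $\Gamma_t\ge w_t\beta/(8H)$. Hence
\begin{equation}\label{eq:sumw}
\sum_{t=1}^Tw_t\le\frac{8HL}\beta .
\end{equation}

Next we bound the movement. The vector $\sqrt{\tilde\mu^t}$ is the normalization of $\sqrt{\mu^t}\,e^{(d-q)/2}$. Normalizing at most doubles the distance to the unit vector $\sqrt{\mu^t}$. By \eqref{eq:pointwise}, $h^2(\tilde\mu^t,\mu^t)\le4\E[p+\bar q]\le64\Gamma^\mu_t$. It follows that
\[
h^2(\mu^t,\mu^{t-1})\le2h^2(\mu^t,\tilde\mu^{t-1})+2h^2(\tilde\mu^{t-1},\mu^{t-1})\le2\Gamma_t^\mu+128\Gamma_{t-1}^\mu .
\]
Write $D_t$ for the value of $D(w_t)$ in iteration $t$. We have shown that $\sum_{t\le T}D_t\le130L$.

In each iteration, either $w_t=2w_{t-1}$ or $w_tD_t\ge\beta/256$. In both cases $1/w_t\le1/(2w_{t-1})+256D_t/\beta$. Summing over $t$ and rearranging,
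\begin{equation}\label{eq:suminv}
\sum_{t=1}^T\frac1{w_t}\le\frac1{w_0}+\frac{512\cdot130L}\beta\le\frac{66561L}\beta .
\end{equation}
By the Cauchy--Schwarz inequality, $T^2$ is at most the product of the sums in \eqref{eq:sumw} and \eqref{eq:suminv}. Thus $T\le730L\sqrt H/\beta$. The initial and final evaluations add two more. \qed

\subsection{Proof of Lemma~\ref{lem:sound}}

We treat the max-player. The other case follows on replacing $r,v^k,\vu$ by $1-r,1-v^k,1-\vu$ and exchanging the players.

A coordinate $\vl(s)$ is raised only when it is at most $1+\rho$. So the rule terminates, with $0\le\vl\le1+2\rho$. Let $\theta=3\delta$. We claim that for every state $s$ and every action $b$, with $a\sim\hat\mu(\cdot\mid s)$,
\begin{equation}\label{eq:drift}
\E e^{\theta Z_{\vl}}\ge1-\theta^2/H .
\end{equation}
If $\vl(s)$ was never raised, then $\vl(s)=0$ and $Z_{\vl}\ge0$, so \eqref{eq:drift} holds.

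Otherwise, let $v=v^k$ be the vector used in the last raise of $\vl(s)$. Coordinates of $\vl$ never decrease, so at termination $v(s)-\vl(s)\ge\|(v-\vl)_+\|_\infty-2\rho$. This gives $Z_{\vl}\ge Z_v-2\rho$, whether the game stops or moves. Now use $e^z\ge1+z+z^2/3$ for $|z|\le1$, then $\E Z_v^2\ge W_s^v-1/H$, and then Lemma~\ref{lem:stage}:
\[
\E e^{\theta Z_v}\ge1+\theta\,\E[Z_v+\delta Z_v^2]\ge1+\theta\big[(R_s^v+\delta W_s^v)^\top\pi_{k,s}\big]_b-\theta\rho\ge1-\theta\rho .
\]
Hence $\E e^{\theta Z_{\vl}}\ge e^{-2\theta\rho}(1-\theta\rho)\ge1-3\theta\rho=1-\theta^2/H$, as claimed.

Fix any policy $\nu$ and any initial state $s$. Let $Y_t$ equal $\vl(s_t)$ while the game runs, and the payment $Y_\infty$ once it has stopped. We have $e^{\theta Y_t}\le2$. By \eqref{eq:drift}, each step of the game lowers $e^{\theta Y_t}$ by at most $2\theta^2/H$ in conditional expectation. There are $H$ steps in expectation, so
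\[
1+\theta V^{\hat\mu,\nu}(s)+\theta^2\ \ge\ \E e^{\theta Y_\infty}\ \ge\ e^{\theta\vl(s)}-2\theta^2\ \ge\ 1+\theta\vl(s)-2\theta^2 .
\]
Therefore $V^{\hat\mu,\nu}(s)\ge\vl(s)-3\theta=\vl(s)-9\delta$. \qed

\subsection{Proof of Lemma~\ref{lem:cut}}

Let $m_s^\pm(v)=\vol(\mathcal U_{k-1}\cap\mathcal E_s^\pm(v))$. These functions are continuous in $v$, because the boundary of $C_s$ is a null set. Also, $m_s^+(v)=0$ when $v(s)=0$, and $m_s^-(v)=0$ when $v(s)=1$. The Poincar\'e--Miranda theorem then gives a common zero $v^k$ of the functions $m_s^+-m_s^-$. Write $m_s=m^\pm_s(v^k)$.

For each $(f,g)\in\mathcal U_{k-1}$, at least one of $f-v^k$ and $v^k-g$ has a positive coordinate. So the sets $\mathcal E_s^\pm(v^k)$ cover $\mathcal U_{k-1}$ up to a null set, and $2\sum_sm_s\ge\vol(\mathcal U_{k-1})$. Sets with the same sign are disjoint. The cut therefore removes a volume of at least
\[
\max\Big\{\sum_{s:\,\sigma_{k,s}=+}m_s,\ \sum_{s:\,\sigma_{k,s}=-}m_s\Big\}\ge\frac14\vol(\mathcal U_{k-1}).
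\]
It follows that $\vol(\mathcal U_K)\le(3/4)^K<\rho^{2S}$.

Suppose now that $\vu(s)>\vl(s)+2\rho$ for some $s$. Consider the box of pairs with $\vu-\rho\le f\le\vu$ and $\vl\le g\le\vl+\rho$. By Lemma~\ref{lem:sound}, $\vl\le2/3+9\delta\le1-\rho$ and $\vu\ge1/3-9\delta\ge\rho$. So the box lies in $\mathcal U_0$. Its volume is $\rho^{2S}$, so one of its points $(f,g)$ was cut. If it was cut by a label $\sigma_{k,s'}=+$, then
\[
v^k(s')-\vl(s')\ge v^k(s')-g(s')=\|(v^k-g)_+\|_\infty\ge\|(v^k-\vl)_+\|_\infty-\rho ,
\]
and the first output rule still applies. If it was cut by a label $-$, the second rule still applies for the same reason. Both cases contradict termination. \qed

\section{Proof of Theorem~\ref{thm:lower}}

Let $X=H/\eps$, $\tau=1/X$ and $c=(1+6\eps)/(1-6\eps)$, so that $c\le\min\{3,e^{24\eps}\}$. Fix integers $k\ge2$ and $\ell\ge1$ such that $m=k^\ell$ satisfies
\begin{equation}\label{eq:m}
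1500\,m^2c^{\ell+1}\le X .
\end{equation}
Let $n=\lceil C_kX^5\rceil$, where $C_k$ is a large constant depending only on $k$. We show that $m-1$ iterations do not suffice.

\paragraph{States.}
There is an active state with reward $1/2$, and there are two absorbing states with rewards $1$ and $0$. Under $(a,b)$, the active state moves to them with probabilities $P(a,b)$ and $N(a,b)$ respectively. Otherwise it stays. All values below are taken at the active state.

\paragraph{Actions.}
Split $[0,m]$ recursively into $k$ equal intervals. This gives a tree of depth $\ell$ with at most $2m$ nodes, whose leaves are the intervals $[t-1,t]$. The \emph{marks} of a node are its endpoints and those of its children. An action of the max-player is a pair $(I,\phi)$, where $I$ is a node and $\phi$ maps its marks to $[n]$. At the root we require $\phi(0)=1$.

The min-player has three kinds of actions. We describe them by the corresponding columns of two matrices $P_0$ and $N_0$. All unspecified entries are zero.
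\begin{enumerate}
\item A single \emph{mass test}. Here $N_0=1/(2m)$ for every action of the max-player, and $P_0=1$ for the actions at the root.
\item A \emph{consistency test} $(J,x,y)$ for each non-root node $J=[i,j]$ and all $x,y\in[n]$. Let $I$ be the parent of $J$. Then $N_0=1$ at the actions $(I,\phi)$, and $P_0=1$ at the actions $(J,\phi)$, for which $\phi(i)=x$ and $\phi(j)\ne y$.
\item An \emph{edge test} $(t,x)$ for each $t\in[m]$ and $x\in[n]$. Here $N_0=1$ at the actions $([t-1,t],\phi)$ with $\phi(t-1)=x$.
\end{enumerate}
Thus $A\le2mn^{k+1}$ and $B\le4mn^2$.

\paragraph{The secret path.}
Let $u_0=1$, and let $u_1,\dots,u_m$ be independent and uniform in $[n]$. Write $(I,u)$ for the action that assigns $u_i$ to each mark $i$ of $I$. Let $a_t=([t-1,t],u)$, let $b_t$ be the edge test $(t,u_{t-1})$, and let $E_t=e_{a_t}e_{b_t}^\top$. Let $\Xi$ have independent $\mathcal N(0,\sigma^2)$ entries, where $\sigma^2=\tau^2/(2\log(200AB))$. With scalars added entrywise, set
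\[
4P=P_0+2\tau,\qquad4N=N_0-\sum_{t=1}^mE_t+\tau+\Xi .
\]
Call $\Xi$ \emph{valid} if all its entries lie in $[-\tau,\tau]$. This has probability at least $0.99$. Since $N_0(a_t,b_t)=1$, a valid $\Xi$ gives $P,N\ge0$ and $P+N\le1$, so it defines a game. We let the algorithm behave arbitrarily on feedback that comes from no game.

\medskip
Let $\mu$ be any policy and $\nu$ a mixed action. Run them in the stopping description with the state held at the active state. Let $\omega(\mu,\nu,a)$ be the probability that $a$ is played before the game stops. This quantity does not depend on $P$ or $N$, and $\sum_a\omega(\mu,\nu,a)\le H$.

\begin{lemma}\label{lem:force}
There is a mixed action $\nu^\circ$, depending only on $u_0,\dots,u_{m-1}$, such that for every valid $\Xi$,
\begin{equation}\label{eq:punish}
(N\nu^\circ)_a\ge c\,(P\nu^\circ)_a+24\tau\qquad\text{for all }a\ne a_m .
\end{equation}
Moreover, every $\eps$-approximate Nash equilibrium $(\hat\mu,\hat\nu)$ satisfies $\omega(\hat\mu,\nu^\circ,a_m)\ge2\eps$.
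\end{lemma}

\begin{lemma}\label{lem:hide}
The output $\hat\mu$ of any algorithm with $m-1$ iterations has the following property. The joint law of $(u,\hat\mu)$ is within total variation distance $0.01$ of a law under which $u_m$ is uniform and independent of $(u_0,\dots,u_{m-1},\hat\mu)$.
\end{lemma}

Under the second law in Lemma~\ref{lem:hide}, $\omega(\hat\mu,\nu^\circ,a_m)$ has mean at most $H/n$. So it reaches $2\eps$ with probability at most $X/(2n)\le0.01$. By the two lemmas, the probability that $\Xi$ is valid and the algorithm succeeds is at most $0.02$. Hence there is a game on which it succeeds with probability less than $1/10$.

It remains to choose $k$ and $\ell$. Given $\zeta$, take $k=\lceil3^{1/\zeta}\rceil$, so that $c^\ell\le m^\zeta$. Let $m$ be the largest power of $k$ with $4500m^{2+\zeta}\le X$. Then \eqref{eq:m} holds, and $m\ge k^{-1}(X/4500)^{1/2-\zeta}$.

If $\eps\le1/\log H$, then $\eps\log X\le2$. Take $k=2$. For $\ell\le\log_2X$, the factor $c^{\ell+1}\le3e^{24\eps\ell}$ is bounded by an absolute constant, so \eqref{eq:m} allows $m=\Omega(\sqrt X)$. In both cases $A$ and $B$ are polynomial in $X$. This proves the theorem.

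\subsection{Proof of Lemma~\ref{lem:force}}

\paragraph{Step 1: the value is at least $1/2$.}
Let $\mu^\star$ be uniform over the actions $(I,u)$, one for each node $I$. Compare the averages of $P_0$ and of $N_0-\sum_tE_t$ under $\mu^\star$. In the mass test, the first is at least $1/(2m)$, which is the second. In a consistency test they are equal. In an edge test both vanish. Hence $P^\top\mu^\star\ge N^\top\mu^\star$. At every step, then, the game is at least as likely to be absorbed at reward $1$ as at reward $0$. So $V^\star\ge1/2$.

\paragraph{Step 2: constructing $\nu^\circ$.}
Let $M=N_0-\sum_{t<m}E_t-cP_0$ and $\xi=102\tau$. The matrix $M$ does not depend on $u_m$. Suppose that some mixed action $\mu$ satisfies $M^\top\mu\le\xi$. Give $u_m$ an arbitrary value, and for each node $I=[i,j]$ let
\[
\mathrm{err}(I)=\mu\{(I,\phi):\ \phi(i)=u_i,\ \phi(j)\ne u_j\}.
\]
The edge tests $b_t$ give $\mathrm{err}(I)\le\xi$ for every leaf $I$.

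Let $I$ be an internal node. If $\phi$ agrees with $u$ at the left end of $I$ and not at the right end, then the same is true for some child $J=[i',j']$ of $I$. The consistency tests $(J,u_{i'},u_{j'})$ therefore give
\[
\mathrm{err}(I)\le\sum_{J\text{ child of }I}\big(c\,\mathrm{err}(J)+\xi\big).
\]
Since $k+2\le2kc$, induction shows that $\mathrm{err}(I)+2\xi\le3\xi(kc)^g$ for nodes of height $g$. At the root this gives $\mathrm{err}\le3\xi mc^\ell$.

Apply this bound with $u_m=1$ and with $u_m=2$. Every action at the root is counted at least once, so these actions have total mass at most $6\xi mc^\ell$. The mass test now gives $1/(2m)\le6\xi mc^{\ell+1}+\xi\le7\xi mc^{\ell+1}$. This means $X\le1428m^2c^{\ell+1}$, which contradicts \eqref{eq:m}.

So no such $\mu$ exists, and the minimax theorem gives $\nu^\circ$ with $M\nu^\circ\ge\xi$. For $a\ne a_m$ and valid $\Xi$,
\[
4\big((N-cP)\nu^\circ\big)_a\ge(M\nu^\circ)_a-2c\tau\ge96\tau .
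\]
This proves \eqref{eq:punish}.

\paragraph{Step 3: a good policy plays $a_m$.}
Let $v$ equal $1/2-3\eps$ at the active state, and the reward at each absorbing state. If $a\ne a_m$ is played against $\nu^\circ$ at the active state, then
\[
\E Z_v=3\tau+\gamma\Big[\big(\tfrac12+3\eps\big)(P\nu^\circ)_a-\big(\tfrac12-3\eps\big)(N\nu^\circ)_a\Big]\le3\tau-24\gamma\big(\tfrac12-3\eps\big)\tau\le0 .
\]
Here we used \eqref{eq:punish}, $\gamma\ge1/2$ and $\eps\le1/12$. At the absorbing states $Z_v=0$. So $v(s_t)$, followed by the payment, is a supermartingale until $a_m$ is first played at the active state. That event has probability at most $\omega(\hat\mu,\nu^\circ,a_m)$, and payments are at most $1$. Consequently
\[
\tfrac12-\eps\le V^\star-\eps\le V^{\hat\mu,\nu^\circ}\le\tfrac12-3\eps+\omega(\hat\mu,\nu^\circ,a_m),
\]
which is the claim. \qed

\subsection{Proof of Lemma~\ref{lem:hide}}

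Only $N$ is unknown, so we may regard the evaluation of $(\mu,\nu)$ as returning $4N^\top\mu$ and $4N\nu$. Let $\Pi_t$ be the orthogonal projection onto the span of the max-player's mixed actions evaluated at the active state in the first $t$ iterations. Define $\Pi'_t$ in the same way for the min-player. Both have rank at most $mH$, and $\Pi_0=0$, $\Pi_0'=0$. For $1\le t\le m$ put
\[
\tilde E_t=(\mathrm{Id}-\Pi_{t-1})E_t(\mathrm{Id}-\Pi'_{t-1}).
\]
Adding $\tilde E_t$ to a matrix does not change its answers in iterations $1,\dots,t-1$.

\paragraph{An ideal experiment.}
In the ideal experiment, iteration $t$ is answered with the matrix $N_0-\sum_{i\le t}\tilde E_i+\tau+\Xi$ in place of $4N$. By induction, the answers in the first $t$ iterations depend only on $u_0,\dots,u_t$, on $\Xi$, and on the algorithm's random seed. In particular, $u_m$ is independent of $(u_0,\dots,u_{m-1},\hat\mu)$.

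For $t\ge2$, the projections $\Pi_{t-1}$ and $\Pi'_{t-1}$ are determined by the seed and the answers in the first $t-2$ iterations. They are therefore independent of $(u_{t-1},u_t)$. Each of $a_t$ and $b_t$ is uniform over at least $n$ coordinates. So $\|\Pi_{t-1}e_{a_t}\|_2^2$ and $\|\Pi'_{t-1}e_{b_t}\|_2^2$ both have mean at most $mH/n$. Moreover,
\[
\|\tilde E_t-E_t\|_F\le\|\Pi_{t-1}e_{a_t}\|_2+\|\Pi'_{t-1}e_{b_t}\|_2 .
\]
Let $\Delta=\sum_{t\le m}(\tilde E_t-E_t)$. In the ideal experiment, Minkowski's inequality gives
\begin{equation}\label{eq:Delta}
\E\|\Delta\|_F^2\le4m^3H/n .
\end{equation}

\paragraph{Comparison with the real experiment.}
Condition on $u$ and on the seed. Let $\mathcal L_t$ be the span of the matrices $\mu z^\top$ and $z'\nu^\top$, where $(\mu,\nu)$ is evaluated in the first $t$ iterations and $z,z'$ are arbitrary. In either experiment, the answers in these iterations are equivalent to the orthogonal projection onto $\mathcal L_t$ of the matrix used in iteration $t$.

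Given the answers in the first $t-1$ iterations, the space $\mathcal L_t$ and the matrices $\tilde E_1,\dots,\tilde E_t$ are fixed. The component of $\Xi$ orthogonal to $\mathcal L_{t-1}$ is still a centered Gaussian with covariance $\sigma^2\mathrm{Id}$. This follows by induction on $t$, since orthogonal components of an isotropic Gaussian are independent.

The new information in iteration $t$ is the projection onto $\mathcal L_t\cap\mathcal L_{t-1}^\perp$. It is thus Gaussian with covariance $\sigma^2\mathrm{Id}$ in both experiments. The two means differ by the projection of $\sum_{i\le t}\tilde E_i-\sum_{i\le m}E_i$. This equals the projection of $\Delta$, because $\tilde E_i\perp\mathcal L_t$ for $i>t$.

The spaces $\mathcal L_t\cap\mathcal L_{t-1}^\perp$ are mutually orthogonal. By the chain rule and \eqref{eq:Delta}, the joint laws of $u$, the seed and the answers satisfy
\[
\KL(\text{ideal}\,\|\,\text{real})\le\frac{\E\|\Delta\|_F^2}{2\sigma^2}\le\frac{4m^3HX^2\log(200AB)}n\le\frac{4\log(200AB)}{C_k\sqrt X}.
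\]
The last step uses $m^2\le X$ and $H\le X$. Since $\log(AB)=O(k\log(C_kX))$, the right-hand side is at most $10^{-4}$ when $C_k$ is large. Pinsker's inequality completes the proof. \qed

\section{Discussion}

With a bounded number of states, the horizon costs $H^{1/2\pm o(1)}$ iterations in a zero-sum Markov game, and only $\log H$ when the transitions are additive. Three questions remain.

The first is the dependence on $S$, which is linear in Theorem~\ref{thm:upper} and absent from Theorem~\ref{thm:lower}.

The second is the joint dependence on $H$ and $\eps$, where our two bounds differ by a factor of about $\eps^{-1/2}$. Algorithm~\ref{alg:main} accepts any stage solver with duality gap at most $\delta/H$. With the solver of \cite{KOS26} it takes $\tilde O(S(H/\eps)^{2/3})$ iterations, which improves on Theorem~\ref{thm:upper} when $\eps\ll H^{-1/2}$.

The third is computational. It would be useful to replace the cutting step by a polynomial-time rule, perhaps with the methods behind \cite{Asa26}, and better still by a simple uncoupled one.

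\appendix
\section{Proofs of the corollaries}\label{app}

\paragraph{Proof of Corollary~\ref{cor:finite}.}
\emph{Upper bound.} Let $j=\min\{H,\lceil\eps^{-2}\rceil\}$. Add to the state a counter that advances with probability $j/H$ at each step, independently of the play. At its $j$-th advance, the game moves to an absorbing state with reward $0$. The number $\Lambda$ of steps until then has mean $H$ and variance at most $\eps^2H^2$. Give this game the effective horizon $H'=H/\eps$. It has $jS+1$ states, and evaluating one stationary pair in it amounts to evaluating $j\le H$ pairs in the original game.

Replacing $H$ steps by $\Lambda$ steps changes the expected total reward by at most $\E|\Lambda-H|\le\eps H$. Discounting changes it by at most $\E\Lambda^2/(2H')\le\eps H$.

Apply Theorem~\ref{thm:upper} to the new game with accuracy $\eps^2$. This takes $\tilde O(S\sqrt H\eps^{-9/2})$ iterations. In the original game, each player follows the resulting policy with a private copy of the counter, and plays a fixed action once the counter has run out. This is a mixture of Markov policies. Any opponent in the original game is also an opponent in the new game, one who ignores the counter. So each player's guarantee carries over with error at most $2\eps H$, and the gap is at most $H'\eps^2+4\eps H=5\eps H$. Now rescale $\eps$.

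\emph{Lower bound.} Use the games of Theorem~\ref{thm:lower} with $\eps=1/12$ and $H$ large. The policy $\mu^\star$ guarantees a total reward of $H/2$. Against $\nu^\circ$, inequality \eqref{eq:punish} reads $(N\nu^\circ)_a\ge3(P\nu^\circ)_a+2/H$ for $a\ne a_m$.

Consider a policy that never plays $a_m$. It is absorbed within $H/2$ steps with probability at least $1/2$. Whenever it is absorbed, it goes to the state with reward $0$ with conditional probability at least $3/4$. Its total reward is therefore at most $H/2-H/16$.

Hence a gap of $H/32$ forces $\hat\mu$ to play $a_m$ at the active state with probability at least $1/32$. Define $\omega$ with $H$ steps in place of random stopping, so that $\sum_a\omega\le H$ still holds. Lemma~\ref{lem:hide} and Markov's inequality finish the proof as before. \qed

\paragraph{Proof of Corollary~\ref{cor:additive}.}
It is enough to replace Algorithm~\ref{alg:stage} by a faster method with the same certificates. Under the assumption, $R(a,b)=r(s,a,b)/H+\alpha(a)+\alpha'(b)$ for some functions $\alpha,\alpha'$. Run the policy and score updates of Algorithm~\ref{alg:stage} for $T$ iterations, with penalty $0$ and constant weight $w_t=H/2$. Then \eqref{eq:identity} holds with $p=q=0$.

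Let $x_t=\|\mu^t-\mu^{t-1}\|_1$ and $y_t=\|\nu^t-\nu^{t-1}\|_1$, with $x_0=y_0=0$. All entries of $d$ lie within $y_t/4$ of a common constant. By Hoeffding's lemma, $\log\E e^{d}-\E d\le y_t^2/32$. Since softmax is $1$-Lipschitz from $\ell_\infty$ to $\ell_1$, we also have $\|\tilde\mu^t-\mu^t\|_1\le y_t/4$. Pinsker's inequality then gives
\[
x_t^2\le4\KL(\mu^t\|\tilde\mu^{t-1})+y_{t-1}^2/8 ,
\]
and the symmetric bound holds for $y_t^2$. Summing over $t$ shows that $\sum_t(x_t^2+y_t^2)/32$ is at most the sum of the two players' divergence terms in \eqref{eq:identity}.

Hence $\lse(F^T)+\lse(G^T)\le\log(AB)$, and so
\[
\max_a(R\bar\nu)_a+\max_b(-R^\top\bar\mu)_b\le\frac{2\log(AB)}{HT}.
\]
For $T=\lceil\log(2AB)/\delta\rceil$, one of the two maxima is at most $\delta/H$. Since $W\ge1/H$, this gives one of the two certificates of Lemma~\ref{lem:stage}. Lemmas~\ref{lem:sound} and~\ref{lem:cut} apply unchanged. \qed

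\end{document}
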